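# A Separation Between Geodesics and Projections in Newton's Method for Invariant Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Newton step on the Grassmann manifold can be taken along a geodesic or by projection. This paper shows that, for the cost function $\frac12\mathrm{tr}\{X^HAX\}$ with $A$ Hermitian and in exact arithmetic, the choice changes the worst-case number of iterations by a factor growing at least linearly with the subspace dimension $p$. Along geodesics, a random step size halves the expected squared norm of the gradient at every iteration, for every $A$ and from every point with a nonsingular Hessian. With the projection, a single halving can require order $p$ iterations. Two such lower bounds are proved. The first is an explicit example, built on the second-difference matrix, for step sizes in $[0,\pi/2]$. The second allows arbitrary step sizes and any fixed rational approximation of the geodesic, and holds on an open set of starting points whose Hessians are positive definite but nearly singular.**

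***Index Terms*—Eigenvalue problems, Grassmann manifold, iteration complexity, Newton's method, retractions.**

## I. Introduction

THIS paper studies Newton's method for the cost function
$$f(X)=\tfrac12\mathrm{tr}\{X^HAX\},\qquad X\in\mathbb C^{n\times p},\quad X^HX=I,\tag{1}$$
where $A$ is Hermitian. Its critical points on the Grassmann manifold are the $p$-dimensional invariant subspaces of $A$. Once the Newton step $Z$ is known, Edelman, Arias and Smith [9] follow the geodesic with velocity $Z$, whereas Manton [13] projects $X+Z$ back onto the manifold.

In [13, Sec. IX], Manton asks why a geodesic should be computed if it is dispensable, and suggests that the faster method is the one whose local cost function is closer to a quadratic. Near a solution, there is little to choose between the two, since the curves agree to second order. The question considered here concerns the rest of the manifold. *Does Newton's method have a guarantee along geodesics that no choice of step sizes can give it along projections?* The answer is yes.

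### A. Main Results

Let $\rho(X)$ be the norm of the gradient of $f$, and let $X_k$ be the $k$th iterate.

1) *An explicit separation (Theorem 6).* Let $A$ be the second-difference matrix of size $n=2p$. From a starting point given in closed form, three geodesic Newton steps of unit size reduce $\rho$ by a factor of more than $10^7$, for every $p$. From the same point, the projected method with any step sizes in $[0,\pi/2]$ satisfies
$$\rho(X_k)^2\ge\Big(1-\frac{2\pi k}{n-1}\Big)\rho(X_0)^2 .$$
This covers Algorithm 26 of [13]. A similar bound holds for the Cayley transform.

2) *No step size rule removes the dependence on $p$ (Theorem 8).* Fix $p$, $\eta\in(0,1)$ and a rational update formula with $m$ adjustable parameters. The projection with a free step size has $m=1$. For $A=\mathrm{diag}\{-I_p,I_p\}$, there is an open set of starting points from which
$$\rho(X_k)^2\ge(1-\eta)(1-km/p)\,\rho(X_0)^2,$$
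however the parameters are chosen.

3) *Geodesics admit no such example (Theorem 10).* For every $A$ and every starting point with a nonsingular Hessian, independent step sizes with density $4\gamma e^{-2\gamma}$ give
$$\mathbb E\,\rho(X_k)^2=2^{-k}\rho(X_0)^2 .$$
The factor $1/2$ is the best possible one-step guarantee (Proposition 11). If an exchange of Ritz vectors is added, the cost converges to its global minimum at a rate independent of $A$, $n$ and $p$ (Corollary 13).

These are worst-case statements about iteration counts in exact arithmetic. No claim is made that any of the methods competes with standard eigenvalue software.

### B. Related Work

The local order of convergence of Newton's method is insensitive to the parameterization; see [1], [14] for the general theory and [12] for the Grassmann manifold. The global complexity bounds in [8] for gradient and trust-region methods also hold for general parameterizations, which enter only through regularity constants.

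Evidence that the choice matters for Newton's method has been experimental. Simulations reported in [13] favor the projection for one class of cost functions. The damped Newton method of [7], which performs a line search on the squared norm of the gradient, is observed there to be sensitive to the parameterization. The closest earlier study of (1) is [3], which compares the global behavior of several cubically convergent iterations and proposes heuristics to improve it. None of these works separates two parameterizations by a lower bound.

When $p=1$, the projected Newton method is the Rayleigh quotient iteration [9]. Its global theory is due to Kahan and Parlett, and a linear rate independent of the matrix is known for the related QR iteration with Wilkinson's shift [15]. For general $p$, the steepest descent bounds in [4] are either sublinear or dependent on the eigenvalue gap.

Three ideas used below have precedents. The starting point in Theorem 6 resembles the twisted states of coupled oscillators [16]. Lemma 7 is an elementary form of the dimension bound for logarithmic limit sets [5]. Random evolution times are used in [6] to suppress off-diagonal matrix entries.

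### C. Outline of Paper

Section II defines the Newton step and two classes of parameterizations. Section III proves the lower bounds, and Section IV analyzes the geodesic method. Section V discusses the cause of the separation and the limits of the results. Section VI is the conclusion.

*Notation:* As in [13], $\|\cdot\|$ is the Frobenius norm, $\lfloor X\rfloor$ is the column space of $X$, $\jmath=\sqrt{-1}$, and $X_\perp$ completes $X$ to a unitary matrix. A subspace is identified with any of its orthonormal bases. The minimum of (1) is $f_*$, and $\mathbb E$ denotes expectation.

## II. Newton Steps and Local Parameterizations

Given $X$, define
$$E=X^HAX,\qquad F=X_\perp^HAX_\perp,\qquad R=X_\perp^HAX .$$
The gradient of $f$ on the Grassmann manifold is $X_\perp R$, so $\rho(X)=\|R\|$. The Newton step of both [9] and [13, Algorithm 26] is $Z=X_\perp B$, where
$$FB-BE=-R.\tag{2}$$
The Hessian $B\mapsto FB-BE$ is nonsingular exactly when $E$ and $F$ have no common eigenvalue. Such a point $X$ is called *regular*.

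The usual ways of returning to the manifold all rotate $X$ in the same planes. They differ only in the angles.

**Definition 1 (Profile):** A profile is an odd function $\theta:\mathbb R\to\mathbb R$. For $Z$ with $X^HZ=0$, let $W=ZX^H-XZ^H$, and let $K$ be the Hermitian matrix $-\jmath W$. The parameterization with profile $\theta$ is
$$h_\theta(Z)=\lfloor e^{\jmath\theta(K)}X\rfloor .$$
A Newton iteration with step size $\gamma$ replaces $X$ by $h_\theta(\gamma Z)$.

If $Z=\sum_i\sigma_iu_iv_i^H$ is a compact singular value decomposition, then $WXv_i=\sigma_iu_i$ and $Wu_i=-\sigma_iXv_i$. Hence $e^{\jmath\theta(K)}$ rotates $Xv_i$ toward $u_i$ through the angle $\theta(\sigma_i)$. In particular, if $n=2p$ and $B=\mathrm{diag}\{b_i\}$ is real, the $i$th column of $X$ is rotated toward the $i$th column of $X_\perp$ through $\theta(b_i)$.

**Example 2:** The geodesic has profile $\theta(x)=x$, and is written $\mathrm{Exp}(Z)$. The projection $\lfloor X+Z\rfloor$ has profile $\arctan x$. The Cayley transform has profile $2\arctan(x/2)$. Metric projection [2] onto the set of rank $p$ orthogonal projectors has profile $\frac12\arctan 2x$.

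The second class describes formulae built from a fixed number of matrix operations.

**Definition 3 (Rational Parameterization):** A rational parameterization with $m\ge1$ parameters is a pair of real polynomials $q(s,c)$ and $r(s,c)$ in $s\in\mathbb R$ and $c\in\mathbb R^m$. A Newton iteration with parameter $c$ replaces $X$ by
$$\lfloor X\,q(Z^HZ,c)+Z\,r(Z^HZ,c)\rfloor .\tag{3}$$
The iteration is defined if $X$ is regular and the matrix in (3) has rank $p$.

**Example 4:** The projection with step size $\gamma$ has $q=1$ and $r=\gamma$. The Cayley transform has $q=1-\gamma^2s/4$ and $r=\gamma$. More generally, $\lfloor\psi(\gamma W)X\rfloor$ has the form (3) with $m=1$ for any fixed real rational function $\psi$. To see this, make the denominator of $\psi$ even, and use $WX=Z$ and $W^2X=-XZ^HZ$. This includes projected polynomials [10] and Padé approximants of any order, with any fixed number of squarings.

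## III. Lower Bounds

### A. An Explicit Example

Let $n=2p$, and let $A=2I-T$, where $T$ has ones on its first sub- and superdiagonals and zeros elsewhere. For $i=1,\dots,p$, define
$$s_i=\frac{e_{p+i}+e_{p+1-i}}{\sqrt2},\qquad a_i=\frac{e_{p+i}-e_{p+1-i}}{\sqrt2},$$
where $e_l$ is the $l$th coordinate vector. For $\phi\in\mathbb R^p$, let $X(\phi)$ have columns $s_i\cos\phi_i+a_i\sin\phi_i$, and let $X_\perp$ have columns $-s_i\sin\phi_i+a_i\cos\phi_i$. Set $\phi_0=-\phi_1$ and
$$d_i=\phi_i-\phi_{i-1},\qquad i=1,\dots,p.$$
The following lemma shows that Newton's method stays in this family, whichever profile is used.

**Lemma 5:** At $X=X(\phi)$,
$$f(X)=p-\tfrac12\cos d_1,\qquad \rho(X)^2=\sin^2d_1+2\sum_{i=2}^p\sin^2d_i.\tag{4}$$
If no $\cos d_i$ is zero, then $X$ is regular. In that case, define $y_0,\dots,y_p$ by $y_0=-y_1$ and $y_i-y_{i-1}=\tan d_i$. Then $h_\theta(\gamma Z)=\lfloor X(\phi')\rfloor$, where
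$$\phi_i'=\phi_i-\theta(\gamma y_i),\qquad i=0,\dots,p.\tag{5}$$

*Proof:* Let $T_p$ be the $p$-by-$p$ analog of $T$. In the basis $s_1,\dots,s_p,a_1,\dots,a_p$,
$$T=\mathrm{diag}\{T_p+e_1e_1^T,\;T_p-e_1e_1^T\}.\tag{6}$$
Let $C$ be the symmetric tridiagonal matrix with zero diagonal and $C_{i,i-1}=\cos d_i$. It follows from (6) that
$$E=2I-C-(\cos d_1)e_1e_1^T,\qquad F=2I-C+(\cos d_1)e_1e_1^T.\tag{7}$$
The only entries of $R$ that can be nonzero are $R_{11}=\sin d_1$ and $R_{i,i-1}=-R_{i-1,i}=\sin d_i$ for $i\ge2$. This gives (4).

Assume no $\cos d_i$ is zero. If $Ev=\lambda v$ and $Fw=\lambda w$, then
$$0=w^H(F-E)v=2(\cos d_1)\,\overline{w_1}v_1 .$$
An eigenvector of a tridiagonal matrix with nonzero off-diagonal entries has a nonzero first entry. Therefore $v=0$ or $w=0$, and $X$ is regular.

Substitute $B=-\mathrm{diag}\{y_1,\dots,y_p\}$ into (2). The $(1,1)$ entry reads $2y_1\cos d_1=\sin d_1$. The $(i,i-1)$ and $(i-1,i)$ entries both read $(y_i-y_{i-1})\cos d_i=\sin d_i$. All other entries vanish on both sides. Thus $B$ solves (2), and (5) follows for $i\ge1$. It holds for $i=0$ because $\theta$ is odd. □

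**Theorem 6 (Explicit Separation):** Let $A$ be as above, and let $X_0=X(\phi)$ with $\phi_i=(2i-1)\pi/8$. In both of the following cases, all Newton iterates are regular.

1) With geodesics and unit step sizes,
$$\rho(X_k)=\sqrt2\,|\sin\delta_k|\,\rho(X_0),\qquad \delta_0=\pi/4,\quad\delta_{k+1}=\delta_k-\tan\delta_k .$$
In particular, $|\delta_{k+1}|\le\frac12|\delta_k|^3$, independently of $n$.

2) Suppose that each iteration uses a step size in $[0,\pi/2]$ and a nondecreasing profile with Lipschitz constant at most one and $|\theta|\le\Theta$. Then
$$\rho(X_k)^2\ge\Big(1-\frac{4\Theta k}{n-1}\Big)\rho(X_0)^2.\tag{8}$$

*Proof:* Initially every $d_i$ equals $\pi/4$, so $\rho(X_0)^2=(n-1)/2$. By (5),
$$d_i'=d_i-[\theta(\gamma y_i)-\theta(\gamma y_{i-1})]=d_i-\kappa_i\tan d_i ,$$
where $\kappa_i=1$ in the first case and $0\le\kappa_i\le\pi/2$ in the second. If $0<|d|\le\pi/4$, then $1\le(\tan d)/d\le4/\pi$. Hence $|d_i'|\le|d_i|$. By induction, every $d_i$ stays in $[-\pi/4,\pi/4]$, and Lemma 5 applies at every iteration.

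The first statement now follows from (4). The cubic bound holds because $(\tan d-d)/d^3$ increases on $(0,\pi/4]$ and is less than $1/2$ at $\pi/4$.

For the second statement, $\sin^2d$ is convex on $[-\pi/4,\pi/4]$, so it lies above its tangent $\frac12+(d-\frac\pi4)$ there. Also, $d_1+2\sum_{i\ge2}d_i=2\phi_p$. Writing $\phi^{(k)}$ for the angles of $X_k$, (4) gives
$$\rho(X_k)^2\ge\frac{n-1}2+2\big(\phi_p^{(k)}-\phi_p^{(0)}\big).$$
By (5), each iteration changes $\phi_p$ by at most $\Theta$, which proves (8). □

The three bounded profiles of Example 2 satisfy the hypotheses, with $\Theta=\pi/2$, $\pi$ and $\pi/4$, respectively. Along geodesics, the first three values of $\rho(X_k)/\rho(X_0)$ are approximately $0.30$, $4.7\times10^{-3}$ and $1.8\times10^{-8}$. The projection needs at least $(n-1)/(4\pi)$ iterations to reach $1/\sqrt2$.

*Remarks:*

1) Algorithm 26 of [13] aborts if the cost fails to decrease. This never happens here. With the projection and $\gamma=1$, (5) gives $\tan\phi_1'=-\tan^3\phi_1$, so $f$ decreases strictly by (4).

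2) The example is only moderately ill-conditioned. By (6) and (7), the eigenvalues of $E$ and $F$ at $X_0$ are, together, the numbers $2-\sqrt2\cos(l\pi/(n+1))$ for $l=1,\dots,n$. The Hessian at $X_0$ therefore has condition number $O(n^2)$.

3) The geodesic iterates converge to the invariant subspace spanned by the $s_i$. For $p\ge2$, this is a saddle point of $f$.

### B. Arbitrary Step Sizes

Theorem 6 leaves open whether long or negative steps could rescue the projection. This section shows that, in the worst case, they cannot. The example consists of $p$ independent planar problems placed on different scales. The next lemma limits how many of these scales a given number of parameters can reach.

**Lemma 7:** Let $U_l(z,c)$ and $V_l(z,c)$, for $l=0,\dots,k-1$, be real polynomials in $z\in\mathbb R$ and $c\in\mathbb R^L$, with $U_l$ even and $V_l$ odd in $z$. Let $0<\delta<1$, and let $\alpha_1,\dots,\alpha_p$ be linearly independent over $\mathbb Q$. Then the following holds for all sufficiently small $\epsilon>0$. If $\epsilon^{\alpha_i}<z_i<2\epsilon^{\alpha_i}$ for all $i$, and $c$ is arbitrary, there are at most $L$ indices $i$ for which
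$$2|U_lV_l|\ge\delta(U_l^2+V_l^2)>0\quad\text{at }(z_i,c)\text{ for some }l.\tag{9}$$

*Proof:* Write $U_l+V_l=\sum_{a=0}^{M-1}w_{la}(c)z^a$, with the same $M$ for all $l$. Suppose (9) holds. Let $t_1\ge t_2$ be the two largest of the numbers $|w_{la}(c)z_i^a|$, so that $t_1>0$. The largest term belongs to exactly one of $U_l$ and $V_l$. That polynomial has modulus at least $t_1-Mt_2$, and the other has modulus at most $Mt_2$. By (9), the ratio of these moduli is at most $2/\delta$. Hence $t_1\le M(1+2/\delta)t_2$.

Write $x\asymp y$ if $|x/y|$ lies between two positive constants that do not depend on $\epsilon$, $c$ or the $z_i$. It has been shown that, for each $i$ satisfying (9),
$$g_i(c)\asymp z_i^{\nu_i}\asymp\epsilon^{\nu_i\alpha_i},\tag{10}$$
where $g_i=w_{la}/w_{lb}$ for some $l$ and $a\neq b$, both polynomials are nonzero at $c$, and $\nu_i=b-a\ne0$. There are only finitely many possible pairs $(g_i,\nu_i)$.

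Any $L+1$ rational functions of $L$ variables satisfy a nonzero polynomial relation. Fix such a relation for each of the finitely many possible $(L+1)$-tuples of functions $g_i$.

Suppose now that $L+1$ indices satisfy (9), and evaluate the corresponding relation at $c$. Its terms are nonzero and sum to zero. There are therefore at least two terms, and the ratio of the two largest moduli is at most the number of terms. Dividing one of these terms by the other gives $\prod_ig_i(c)^{n_i}\asymp1$, where $(n_i)$ is a nonzero integer vector from a fixed finite set. By (10),
$$\epsilon^{\sum_in_i\nu_i\alpha_i}\asymp1 .$$
The exponent belongs to a fixed finite set, and it is nonzero by the independence of the $\alpha_i$. This is impossible for small $\epsilon$. □

**Theorem 8 (Arbitrary Step Sizes):** Let $A=\mathrm{diag}\{-I_p,I_p\}$ and $0<\eta<1$. Fix a rational parameterization with $m$ parameters, which may depend on $p$. There is a nonempty open set of starting points $X_0$, each with a positive definite Hessian, having the following property. For every $k$, and every choice of parameters for which the first $k$ iterations (3) are defined,
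$$\frac{\rho(X_k)^2}{\rho(X_0)^2}\ge(1-\eta)\Big(1-\frac{km}p\Big),\qquad
\frac{f(X_k)-f_*}{f(X_0)-f_*}\ge(1-\eta)\Big(1-\frac{km}p\Big).\tag{11}$$

*Proof:* By the CS decomposition [11], after a unitary change of coordinates that commutes with $A$, any subspace can be represented by
$$X=\begin{bmatrix}\cos\Phi\\ \sin\Phi\end{bmatrix},\qquad X_\perp=\begin{bmatrix}-\sin\Phi\\ \cos\Phi\end{bmatrix},\qquad\Phi=\mathrm{diag}\{\phi_i\}.$$
Such a change of coordinates also commutes with the iteration. Here $E=-\cos2\Phi$, $F=\cos2\Phi$ and $R=\sin2\Phi$, so
$$\rho(X)^2=\sum_i(1-\cos^22\phi_i),\qquad f(X)-f_*=\tfrac12\sum_i(1-\cos2\phi_i).\tag{12}$$
If $X$ is regular, no $\cos2\phi_i$ is zero, and (2) has the solution $B=\mathrm{diag}\{b_i\}$ with $b_i=-\frac12\tan2\phi_i$. The iteration (3) thus replaces $\phi_i$ by $\phi_i+\omega_i$, where $(\cos\omega_i,\sin\omega_i)$ is proportional to the nonzero vector $(q(b_i^2,c),\,b_ir(b_i^2,c))$.

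Choose $\alpha_1,\dots,\alpha_p\ge1$ linearly independent over $\mathbb Q$. Set $\delta=\eta/(2p)$, and let $0<\epsilon\le\eta/4$. Take as starting points the subspaces whose principal angles with the minimizing subspace can be labeled so that $z_i=\cot2\phi_i$ satisfies
$$\epsilon^{\alpha_i}<z_i<2\epsilon^{\alpha_i}.$$
This set is nonempty and open. On it, $E$ is negative definite and $F$ is positive definite, so the Hessian is positive definite.

Only the finitely many $k$ with $km<p$ need to be considered. Fix one, and let $c=(c_0,\dots,c_{k-1})\in\mathbb R^{km}$ collect the parameters of all $k$ iterations. Let $d$ bound the degrees of $q$ and $r$ in $s$. Starting from $C_0=z$ and $S_0=1$, define real polynomials in $(z,c)$ by
$$\begin{aligned}
U_l&=(2C_l)^{2d+2}\,q\big(S_l^2/(4C_l^2),c_l\big),\\
V_l&=-S_l(2C_l)^{2d+1}\,r\big(S_l^2/(4C_l^2),c_l\big),\\
C_{l+1}+\jmath S_{l+1}&=(C_l+\jmath S_l)(U_l+\jmath V_l)^2 .
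\end{aligned}$$
By induction, $S_l$ and $U_l$ are even in $z$, whereas $C_l$ and $V_l$ are odd.

These polynomials describe all $p$ angles. Suppose that $(C_l,S_l)$, evaluated at $(z_i,c)$, is a nonzero real multiple of $(\cos2\phi_i,\sin2\phi_i)$ at iteration $l$, as it is when $l=0$. Regularity gives $C_l\ne0$ and $b_i=-S_l/(2C_l)$. Then $(U_l,V_l)$ is a nonzero real multiple of $(\cos\omega_i,\sin\omega_i)$, and the supposition holds at iteration $l+1$.

Condition (9) therefore says that $|\sin2\omega_i|\ge\delta$ at some iteration. If $\epsilon$ is small enough, Lemma 7 shows that, whatever $c$ is, at least $p-km$ indices have $|\sin2\omega_i|<\delta$ at all $k$ iterations. Since $|\cos(x+y)|\le|\cos x|+|\sin y|$, each of these indices ends with
$$|\cos2\phi_i|\le2\epsilon+k\delta\le\eta .$$
By (12), $\rho(X_k)^2\ge(1-\eta)(p-km)$ and $f(X_k)-f_*\ge\frac12(1-\eta)(p-km)$. Finally, $\rho(X_0)^2\le p$ and $f(X_0)-f_*\le p/2$, which proves (11). □

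The parameters in Theorem 8 may be chosen with full knowledge of $A$ and of all later iterations. The bound thus applies to every line search, whether deterministic or random.

## IV. Newton's Method Along Geodesics

### A. Reduction of the Gradient

The gradient after a Newton step can be computed exactly. Let $J=2XX^H-I$, and split $A=D+N$, where $D=\frac12(A+JAJ)$ and $N=\frac12(A-JAJ)$. In the basis $[X\ X_\perp]$,
$$D=\begin{bmatrix}E&0\\0&F\end{bmatrix},\qquad N=\begin{bmatrix}0&R^H\\R&0\end{bmatrix},\qquad W=\begin{bmatrix}0&-B^H\\B&0\end{bmatrix}.$$
In particular, $\|N\|^2=2\rho(X)^2$.

**Lemma 9:** Let $B$ solve (2), and let $Z=X_\perp B$. Let $N_{ab}$ be the entries of $N$ in an orthonormal eigenbasis of $K$, with eigenvalues $x_1,\dots,x_n$. Then $N_{ab}=0$ whenever $x_a=x_b$, and for every profile $\theta$,
$$2\rho(h_\theta(Z))^2=\sum_{x_a\ne x_b}\Big(\cos\Delta_{ab}-\frac{\sin\Delta_{ab}}{x_a-x_b}\Big)^2|N_{ab}|^2,\qquad \Delta_{ab}=\theta(x_a)-\theta(x_b).\tag{13}$$

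*Proof:* Equation (2) is equivalent to $N=WD-DW$. Since $W=\jmath K$, this says that
$$N_{ab}=\jmath(x_a-x_b)D_{ab}.\tag{14}$$
Let $Q=e^{\jmath\theta(K)}$. Because $JKJ=-K$ and $\theta$ is odd, $JQJ=Q^H$. The left side of (13) equals $\|N'\|^2$, where
$$N'=\tfrac12(Q^HAQ-JQ^HAQJ)=\tfrac12\big(Q^H(D+N)Q-Q(D-N)Q^H\big).$$
Its entries are $N'_{ab}=N_{ab}\cos\Delta_{ab}-\jmath D_{ab}\sin\Delta_{ab}$. They vanish if $x_a=x_b$. Otherwise, $D_{ab}$ can be eliminated using (14). □

For the geodesic, the multiplier in (13) depends only on the difference $x_a-x_b$. One distribution of step sizes then serves all differences at once.

**Theorem 10 (Uniform Contraction):** Let $A$ be Hermitian, let $X$ be regular, and let $Z$ be the Newton step at $X$. Then
$$\int_0^\infty4\gamma e^{-2\gamma}\rho(\mathrm{Exp}(\gamma Z))^2\,d\gamma=\tfrac12\rho(X)^2,\tag{15}$$
$$\int_0^1\rho(\mathrm{Exp}(\gamma Z))^2\,d\gamma\le\tfrac56\rho(X)^2.\tag{16}$$
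If $X_0$ is regular and the step sizes are independent with density $4\gamma e^{-2\gamma}$ on $(0,\infty)$, then all geodesic Newton iterates are regular with probability one, and
$$\mathbb E\,\rho(X_k)^2=2^{-k}\rho(X_0)^2 .$$
For step sizes uniform on $[0,1]$, the same holds with the upper bound $(5/6)^k\rho(X_0)^2$.

*Proof:* Apply Lemma 9 with $\theta(x)=\gamma x$. For $u=x_a-x_b\ne0$, the multiplier is
$$M(\gamma,u)=\Big(\cos\gamma u-\frac{\sin\gamma u}u\Big)^2=\frac12+\frac{1+\Re\{(u+\jmath)^2e^{2\jmath\gamma u}\}}{2u^2}.$$
Now
$$\int_0^\infty4\gamma e^{-2\gamma}e^{2\jmath\gamma u}\,d\gamma=\frac1{(1-\jmath u)^2}=-\frac1{(u+\jmath)^2}.$$
The mean of $M$ is thus $1/2$ for every $u$, which proves (15). Similarly,
$$\int_0^1M(\gamma,u)\,d\gamma=\frac12+\frac{\sin2u}{4u}+\frac{\cos2u}{2u^2}-\frac{\sin2u}{4u^3}=\frac12+\int_0^1\big(s^2-\tfrac12\big)\cos(2us)\,ds .$$
Since $\int_0^1|s^2-\frac12|\,ds=\frac{\sqrt2}3-\frac16<\frac13$, (16) follows.

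In the basis $e^{\gamma W}[X\ X_\perp]$, the determinant of the Hessian is an analytic function of $\gamma$, and it is nonzero at $\gamma=0$. It therefore has at most countably many zeros, so the next iterate is regular with probability one. The remaining statements follow by induction on $k$. □

By (16), the contrast with Theorem 6 persists when both methods are confined to step sizes in $[0,1]$.

*Remark:* A geodesic step has the form (3) if $q$ and $r$ are general polynomials of degree less than $p$ in $s$. Indeed, they can be chosen so that $q(\sigma^2)=\cos\gamma\sigma$ and $\sigma r(\sigma^2)=\sin\gamma\sigma$ at each singular value $\sigma$ of $Z$. Thus $2p$ parameters suffice to halve $\rho^2$ at any regular point, and the order $p$ in Theorem 8 cannot be increased.

No profile has a better universal one-step factor than the geodesic, even with an exact line search.

**Proposition 11 (Sharpness):** For every $\eta>0$, there exist a real symmetric $A$ and a regular $X$ with $\rho(X)>0$ such that
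$$\rho(h_\theta(\gamma Z))^2\ge(\tfrac12-\eta)\rho(X)^2$$
for every profile $\theta$ and every $\gamma\in\mathbb R$.

*Proof:* The step size can be absorbed into the profile. Let $n=2p\ge4$, $[X\ X_\perp]=I$ and $B=\mathrm{diag}\{b_i\}$, where $b_i=is$ and $s>0$. Let $R$ have ones above its diagonal and zeros elsewhere. Define real symmetric $E$ and $F$ with zero diagonals by
$$F_{il}b_l-b_iE_{il}=-1,\qquad F_{il}b_i-b_lE_{il}=0,\qquad i<l.$$
These equations are solvable because $b_i^2\ne b_l^2$, and they state that $B$ solves (2).

The eigenvectors of $K$ are $(e_i,\mp\jmath e_i)/\sqrt2$, with eigenvalues $\pm b_i$. In this basis, $|N_{ab}|=1/2$ if $a$ and $b$ correspond to different indices $i\ne l$, and $N_{ab}=0$ otherwise. In the former case, $|x_a-x_b|\ge s$, so the multiplier in (13) is at least $\cos^2\Delta_{ab}-1/s$. Put $c_i=\cos2\theta(b_i)$. Averaging over the signs and over $i\ne l$ gives
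$$\frac{\rho(h_\theta(Z))^2}{\rho(X)^2}\ge\frac12+\frac{\sum_{i\ne l}c_ic_l}{2p(p-1)}-\frac1s\ge\frac12-\frac1{2(p-1)}-\frac1s .$$
This exceeds $\frac12-\frac\eta2$ when $p$ and $s$ are large.

Finally, replace $F$ by $F+\epsilon I$ and $R$ by $R-\epsilon B$. Then $B$ still solves (2), and $X$ is regular for all small $\epsilon>0$. Since $\rho$ changes by $O(\epsilon)$ uniformly on the manifold, the result follows. □

### B. Computing a Minimal Subspace

Theorem 10 controls the gradient but does not select a particular invariant subspace. The following algorithm adds an exchange step for this purpose, and a small shift to handle singular Hessians.

**Algorithm 12 (Geodesic Newton Method With Exchange):** Fix $0<\delta<1-1/\sqrt2$.

1) Choose any $Y\in\mathbb C^{n\times p}$ with $Y^HY=I$.
2) Choose the bases $Y$ and $Y_\perp$ so that $Y^HAY$ and $Y_\perp^HAY_\perp$ are diagonal. Let $X$ consist of the $p$ columns of $[Y\ Y_\perp]$ with the smallest Rayleigh quotients.
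3) If $\rho(X)=0$, set $B:=0$. Otherwise, choose a real $\mu$ with $|\mu|\le\delta\rho(X)/\sqrt p$ such that $E-\mu I$ and $F$ have no common eigenvalue, and solve $FB-B(E-\mu I)=-R$.
4) Draw $\gamma$ independently with density $4\gamma e^{-2\gamma}$. Set $Y:=\mathrm{Exp}(\gamma X_\perp B)$, and return to Step 2.

**Corollary 13:** Let $A$ be Hermitian, let $Y_0$ be the initial point of Algorithm 12, and let $X_k$ be the result of Step 2 after $k$ geodesic steps. Then
$$\mathbb E\,[f(X_k)-f_*]\le\tfrac12\sqrt p\,\big(\tfrac1{\sqrt2}+\delta\big)^k\rho(Y_0).$$

*Proof:* In the basis of Step 2, write $A=D+N$ relative to $Y$. Then $D$ is diagonal, $N$ has zero diagonal, and $\|N\|^2=2\rho(Y)^2$. Since $X$ spans a coordinate subspace, $2\rho(X)^2$ is a sum of squared moduli of distinct entries of $N$. Hence $\rho(X)\le\rho(Y)$.

The minimum of $\mathrm{tr}\{V^HDV\}$ over $V\in\mathbb C^{n\times p}$ with $V^HV=I$ is $2f(X)$. The nonzero eigenvalues of $N$ are plus and minus the nonzero singular values of $Y_\perp^HAY$, so $\mathrm{tr}\{V^HNV\}\ge-\sqrt p\,\rho(Y)$. Therefore
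$$f(X)-f_*\le\tfrac12\sqrt p\,\rho(Y).\tag{17}$$

Step 3 computes the Newton step for the matrix $A-\mu XX^H$. This matrix gives the same gradient as $A$ at $X$. At any other point, the two gradients differ in norm by at most $|\mu|\sqrt p\le\delta\rho(X)$. By (15) and Minkowski's inequality, the conditional root mean square of the next value of $\rho(Y)$ is at most $(1/\sqrt2+\delta)\rho(X)$. Induction and (17) complete the proof. □

*Remark:* The exchange step does not help rational parameterizations in Theorem 8. At a regular point of that example, it adds $\pi/2$ to those $\phi_i$ with $\cos2\phi_i<0$. This only changes the sign of $(\cos2\phi_i,\sin2\phi_i)$, and the proof is unaffected.

## V. Discussion

The criterion proposed in [13, Sec. IX] compares how closely the local cost functions resemble quadratics. For (1), Lemma 9 gives an exact criterion. A component $N_{ab}$ with $x_a$ close to $x_b$ is multiplied by approximately $1-\gamma\theta'(\gamma x_a)$. What matters is therefore the slope of the profile at the singular values of the Newton step, and these can be large. In Theorem 6, they are initially $\frac12,\frac32,\dots,p-\frac12$. A monotone bounded profile is nearly flat over most of this range, whereas the geodesic has unit slope everywhere.

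The projection has an advantage of its own. At unit step size, the factor multiplying $N_{ab}$ is $\sin\theta(x_a)\sin\theta(x_b)$, so the gradient never grows. For $p=1$, this is the monotonicity of residuals in the Rayleigh quotient iteration [15]. In contrast, unit geodesic steps can cycle: take $p=1$ in Lemma 5, with $\tan d_1=2d_1\ne0$. Some control of the step size is thus necessary in Theorem 10.

The lower bounds have several limitations. Both concern the Newton direction, so neither applies to trust-region methods or to methods that interleave steepest descent steps. The stability of the example in Theorem 6 under rounding has not been examined. The starting points in Theorem 8 are very close to points with a singular Hessian, and the proof gives no useful estimate of how close. Finally, neither theorem covers a nonrational parameterization, such as the one with profile $\frac12\arctan2x$, when the step sizes are unrestricted.

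## VI. Conclusion

For the Hermitian invariant subspace problem, following geodesics gives Newton's method a guarantee that the projection cannot match. From any regular point, a random step along the geodesic halves the expected squared norm of the gradient, regardless of the matrix and its size. With the projection, or any fixed rational approximation of the geodesic, one such halving can take order $p$ iterations, however the step sizes are chosen.

## References

[1] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*. Princeton, NJ: Princeton Univ. Press, 2008.

[2] P.-A. Absil and J. Malick, "Projection-like retractions on matrix manifolds," *SIAM J. Optim.*, vol. 22, pp. 135–158, 2012.

[3] P.-A. Absil, R. Sepulchre, P. Van Dooren, and R. Mahony, "Cubically convergent iterations for invariant subspace computation," *SIAM J. Matrix Anal. Appl.*, vol. 26, pp. 70–96, 2004.

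[4] F. Alimisis and B. Vandereycken, "Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent," arXiv:2209.03480, 2022.

[5] G. M. Bergman, "The logarithmic limit-set of an algebraic variety," *Trans. Amer. Math. Soc.*, vol. 157, pp. 459–469, 1971.

[6] S. Boixo, E. Knill, and R. D. Somma, "Eigenpath traversal by phase randomization," *Quantum Inf. Comput.*, vol. 9, pp. 833–855, 2009.

[7] M. A. A. Bortoloti, T. A. Fernandes, and O. P. Ferreira, "On the globalization of Riemannian Newton method," arXiv:2008.06557, 2020.

[8] N. Boumal, P.-A. Absil, and C. Cartis, "Global rates of convergence for nonconvex optimization on manifolds," *IMA J. Numer. Anal.*, vol. 39, pp. 1–33, 2019.

[9] A. Edelman, T. A. Arias, and S. T. Smith, "The geometry of algorithms with orthogonality constraints," *SIAM J. Matrix Anal. Appl.*, vol. 20, pp. 303–353, 1998.

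[10] E. S. Gawlik and M. Leok, "High-order retractions on matrix manifolds using projected polynomials," *SIAM J. Matrix Anal. Appl.*, vol. 39, pp. 801–828, 2018.

[11] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed. Baltimore, MD: Johns Hopkins Univ. Press, 1996.

[12] U. Helmke, K. Hüper, and J. Trumpf, "Newton's method on Graßmann manifolds," arXiv:0709.2205, 2007.

[13] J. H. Manton, "Optimization algorithms exploiting unitary constraints," *IEEE Trans. Signal Processing*, vol. 50, pp. 635–650, Mar. 2002.

[14] J. H. Manton, "A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds," *Numer. Math.*, vol. 129, pp. 91–125, 2015.

[15] B. N. Parlett, *The Symmetric Eigenvalue Problem*. Philadelphia, PA: SIAM, 1998.

[16] D. A. Wiley, S. H. Strogatz, and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, art. 015103, 2006.
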